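\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The invariant distribution of the Adaptive MCMC diffusion:\\ general targets and sharp bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Metropolis algorithm which tunes its proposal scale from its acceptances has a degenerate diffusion limit $(X_t,\theta_t)$, depending on a parameter $q>0$. Basak and Biswas stated that, for the standard Normal target on the line, the $X$-marginal of the invariant distribution is the target. We show that this is false for every $q$, and we identify the correct marginal in every dimension $d$, for every positive, locally Lipschitz target $\psi$ with finite Fisher information. The invariant distribution exists and is unique, and weighting it by $\theta^2$ recovers $\psi$. Its unweighted marginal is $\psi$ if and only if $|\nabla\log\psi|$ is constant almost everywhere. Otherwise the total variation bias is at least of order $1/(1+q)$. For the standard Normal target the bias is $(\sqrt{d/\pi}+O(1))/(d+2\pi q)$, uniformly in $d$ and $q$. We also prove exponential convergence for a class of targets which contains the Normal and all Student densities.
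\end{abstract}

\noindent\textbf{Keywords and phrases}: Adaptive MCMC, diffusion approximation, invariant distribution, Langevin diffusion, random time change.\\
\textbf{AMS Subject classification}: 60J22, 60J60, 65C05, 65C40.

\section{Introduction}

The Random Walk Metropolis algorithm samples from a density $\psi$ by proposing Normal increments and accepting or rejecting them. Its efficiency depends on the scale of the increments. Adaptive MCMC (AMCMC), as in Haario \textit{et al.} \cite{Haario}, learns such parameters during the run. The usual consistency theorems, such as those of Roberts and Rosenthal \cite{RR} and Vihola \cite{Vihola}, require the adaptation to die out.

Basak and Biswas \cite{BB16} obtained a diffusion limit for an AMCMC in which the scale grows after an acceptance and shrinks after a rejection. In this limit the adaptation never stops, so it is not clear that the target is preserved. The main theorem of \cite{BB13} (Theorem 2 there) asserts that it is preserved when $\psi$ is the $N(0,1)$ density. Other targets are left open.

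This paper settles the question for general targets in all dimensions. In doing so it corrects that theorem, which does not hold as stated; the faulty step is located in Remark \ref{error}. We give a formula for the marginal, characterise the targets which are preserved, and determine the size of the bias. For the $N(0,1)$ target every even moment of the marginal, from the second on, is strictly larger than the value given in \cite{BB13}.

Several ingredients come from earlier work. The effect of a time change on an invariant measure is classical; see Roberts and Stramer \cite{RS} and Bertazzi and Vasdekis \cite{BV} for samplers whose speed is a function of the position. Closest to our setting, Leimkuhler \textit{et al.} \cite{LLW} drive the speed of a Langevin process by a moving average of the size of the gradient. They observe that the target is then no longer invariant and recover it by reweighting. Their discussion of ergodicity assumes smooth coefficients and a speed bounded above and below, and neither holds here. Rensmeyer and Niggemann \cite{RN} found stationary densities tilted by a function of the gradient for some adaptive Langevin samplers, and our limit as $q\to0$ is of this kind. First-order bias expansions for the iterates of constant-step stochastic approximation are given in \cite{AG,HCX}. Our expansion concerns instead the law of the state. To our knowledge the characterisation and the bias estimates below are new, as is unique ergodicity of this diffusion under finite Fisher information alone.

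Section \ref{definitions} recalls the algorithm and its limit. Section \ref{main} states Theorems \ref{general} and \ref{normal} and proves them. The invariant distribution is constructed in Section \ref{existence}, convergence to it is proved in Section \ref{convergence}, and its marginal is studied in Section \ref{identify}. Section \ref{conclusion} lists some remaining questions.

\section{Definitions}\label{definitions}

Let $\psi=e^{-U}$ be a probability density on $\R^d$, and fix $q>0$. For each $n$, the chain of \cite{BB16} moves from $(x,\theta)$ as follows.
\begin{enumerate}
\item Propose $x'=x+n^{-1/2}\theta\epsilon$, where $\epsilon\sim N(0,I_d)$.
\item Move to $x'$ with probability $\min\{1,\psi(x')/\psi(x)\}$. Let $\xi$ be the indicator of acceptance.
\item Multiply $\theta$ by $\exp\{n^{-1/2}(\xi-1+qn^{-1/2})\}$.
\end{enumerate}
Each step takes time $1/n$. We write $\psi(f)=\int f\psi\,dx$, and similarly for other densities and measures. Put
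\[
g=\frac{|\nabla U|}{\sqrt{2\pi}},\qquad m=\psi(g).
\]

\begin{thm}[from \cite{BB16}]\label{limit}
For $d=1$, under the regularity assumptions of \cite{BB16}, the chain converges weakly as $n\to\infty$ to the solution $Y_t=(X_t,\theta_t)$ of
\begin{equation}\label{sde}
dX_t=-\tfrac12\theta_t^2\,\nabla U(X_t)\,dt+\theta_t\,dW_t,\qquad
d\theta_t=\theta_t\bigl(q-\theta_t\,g(X_t)\bigr)\,dt .
\end{equation}
\end{thm}

The multivariate chain is discussed in Section 6 of \cite{BB16}. Theorem \ref{limit} serves only as motivation. We study (\ref{sde}) directly on $\cS=\R^d\times(0,\infty)$, for any $d\ge1$, under the following standing assumption.
\begin{itemize}
\item[(A)] $U:\R^d\to\R$ is locally Lipschitz and $\psi(|\nabla U|^2)<\infty$.
\end{itemize}
We set $\nabla U=0$ where $U$ is not differentiable. Then $g$ is Borel and locally bounded, and $0<m<\infty$ since $U$ is not constant. We write $P_t$ for the transition kernel of (\ref{sde}), and $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$.

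The \emph{Langevin diffusion} of $\psi$ is the solution of
\begin{equation}\label{langevin}
dZ_s=-\tfrac12\nabla U(Z_s)\,ds+dB_s .
\end{equation}
We use the following standard facts, which come from Girsanov's theorem and the theory of distorted Brownian motion \cite{AKR,FOT}. From every starting point, (\ref{langevin}) has a weak solution which is unique in law and does not explode. It is reversible with respect to $\psi$. Its transition probabilities $Q_s(x,\cdot)$, $s>0$, are equivalent to Lebesgue measure, so the stationary process is ergodic. The semigroup $(Q_s)$ is self-adjoint and strongly continuous on $L^2(\psi)$, with generator $L=\frac12\Delta-\frac12\nabla U\cdot\nabla$.

We say that $\psi$ has a \emph{spectral gap} $\gamma>0$ if $\|Q_sf\|_2\le e^{-\gamma s}\|f\|_2$ whenever $\psi(f)=0$. Here $\|\cdot\|_p$ is the norm of $L^p(\psi)$, or the $L^p$ norm of a random variable. The standard Normal density has $\gamma=1/2$ in every dimension.

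\section{Main result}\label{main}

Let $(Z_s)_{s\in\R}$ be the stationary Langevin diffusion. Lemma \ref{stationary} will show that the equation
\begin{equation}\label{Rode}
R_s'=q^{-1}R_s^2\bigl(g(Z_s)-R_s\bigr)
\end{equation}
has exactly one positive solution which is jointly stationary with $Z$. This solution is a function of the past of $Z$, and $ER_0^2<\infty$. Define
\begin{equation}\label{hq}
h_q(x)=\frac{E(R_0^2\mid Z_0=x)}{ER_0^2},\qquad \psi_q=h_q\psi,\qquad v_q=\frac{q^2}{ER_0^2}.
\end{equation}

\begin{thm}\label{general}
Assume (A), and let $d\ge1$ and $q>0$.
\begin{enumerate}
\item[(a)] The diffusion (\ref{sde}) has a unique invariant probability $\mu_q$. The $X$-marginal of $\mu_q$ is $\psi_q$, and the $X$-marginal of $\theta^2\mu_q$ is $v_q\psi$. From every starting point, almost surely,
\[
\frac1t\int_0^tf(X_u)\,du\to\psi_q(f),\qquad
\frac1t\int_0^t\theta_u^2f(X_u)\,du\to v_q\,\psi(f),
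\]
for each locally bounded Borel $f$ in $L^1(\psi_q)$ and $L^1(\psi)$ respectively.

\item[(b)] $\psi_q=\psi$ if and only if $|\nabla U|$ is constant almost everywhere. In every other case there is $c_\psi>0$ such that, for all $q>0$,
\[
\psi_q(|\nabla U|)>\psi(|\nabla U|)\qquad\text{and}\qquad
\|\psi_q-\psi\|_{\TV}\ge\frac{c_\psi}{1+q}.
\]

\item[(c)] In total variation, $\psi_q\to|\nabla U|^2\psi/\psi(|\nabla U|^2)$ as $q\to0$, and $\psi_q\to\psi$ as $q\to\infty$. If $\psi$ has a spectral gap and $\psi(g^8)<\infty$, then
\[
q\,(h_q-1)\longrightarrow 2m\,(-L)^{-1}(g-m)\quad\text{in $L^2(\psi)$ as $q\to\infty$.}
\]

\item[(d)] If $U$ is $C^2$, then $\|P_t(y,\cdot)-\mu_q\|_{\TV}\to0$ for every $y\in\cS$. Suppose in addition that $U(x)\to\infty$ as $|x|\to\infty$ and that, for some $a>0$,
\begin{equation}\label{tail}
\liminf_{|x|\to\infty}|\nabla U|^2e^{aU}>0,\qquad
\limsup_{|x|\to\infty}\frac{\Delta U}{|\nabla U|^2}<1-a .
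\end{equation}
Then $\|P_t(y,\cdot)-\mu_q\|_{\TV}\le C(y)e^{-\omega t}$ for some $\omega>0$ and some continuous function $C$.
\end{enumerate}
\end{thm}

\begin{rmk}\label{smooth}
The Laplace densities, proportional to $e^{-|x|}$ or to $e^{-|x_1|-\dots-|x_d|}$, have $|\nabla U|$ constant almost everywhere, so they are preserved. No $C^1$ target is preserved. Indeed, if $|\nabla U|$ is constant then $U$ is Lipschitz, and integrability of $e^{-U}$ forces $U\to\infty$. If $U$ is also $C^1$, its gradient vanishes at a minimum and hence everywhere, which is impossible.
\end{rmk}

\begin{rmk}\label{examples}
Condition (\ref{tail}) holds with $a=1/2$ for the Normal density and for $\psi\propto\exp\{-(1+|x|^2)^{p}\}$, $p>0$. It holds with $a=2/\alpha$ for the Student densities $\psi\propto(1+|x|^2/\nu)^{-\alpha/2}$, $\alpha>d$, for which $|\nabla U|\sim\alpha/|x|$ and $\Delta U/|\nabla U|^2\to(d-2)/\alpha$. All these densities satisfy (A).
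\end{rmk}

For Normal targets we can say more. The case $d=1$ is the setting of \cite{BB13}.

\begin{thm}\label{normal}
Let $\psi$ be the $N(0,I_d)$ density.
\begin{enumerate}
\item[(a)] For every $q>0$, $h_q$ is a nondecreasing function of $|x|$, and
\[
h_q(x)\sim\frac{v_q}{2\pi q^2}\,|x|^2\qquad\text{as }|x|\to\infty .
\]
Hence $\psi_q$ is not a Normal density, and $\psi_q(|x|^p)>\psi(|x|^p)$ for every $p>0$.
\item[(b)] The second moment $\psi_q(|x|^2)$ tends to $d+2$ as $q\to0$. It equals $d+2m^2/q+o(1/q)$ as $q\to\infty$, where $m=1/\pi$ if $d=1$.
\item[(c)] There are absolute constants $0<c<C<\infty$ such that, for all $d\ge1$ and $q>0$,
\[
\Bigl\|h_q-1-\frac{|x|^2-d}{d+2\pi q}\Bigr\|_2\le\frac{C}{d+q},\qquad
\frac{c\sqrt d}{d+q}\le\|\psi_q-\psi\|_{\TV}\le\frac{C\sqrt d}{d+q}.
\]
Moreover $\|\psi_q-\psi\|_{\TV}=(\sqrt{d/\pi}+O(1))/(d+2\pi q)$, uniformly in $d$ and $q$.
\end{enumerate}
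\end{thm}

The proofs occupy the next three subsections. Section \ref{existence} proves Theorem \ref{general}(a), and Section \ref{convergence} proves (d). Section \ref{identify} proves (b), (c) and Theorem \ref{normal}.

\subsection{Existence and uniqueness of the invariant distribution}\label{existence}

\subsubsection{A change of clock}

Given a continuous path $z$, a time $a$ and $\theta>0$, consider the equation, in integral form,
\begin{equation}\label{ode}
\Theta_s'=\frac q{\Theta_s}-g(z_s),\qquad \Theta_a=\theta .
\end{equation}
It is equivalent to (\ref{Rode}), along $z$, for $R=q/\Theta$. Any positive solution satisfies
\begin{equation}\label{apriori}
\Theta_s^2\le\theta^2+2q(s-a),\qquad q/\Theta_s\le\max\Bigl\{q/\theta,\ \sup_{a\le u\le s}g(z_u)\Bigr\}.
\end{equation}
So there is a unique positive solution $\Theta^{a,\theta}$ on $[a,\infty)$. By comparison, it is nondecreasing in $\theta$ and $q$, and nonincreasing in the function $g(z_\cdot)$. Two solutions along the same path satisfy
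\begin{equation}\label{contract}
\Theta_s-\widetilde\Theta_s=(\Theta_a-\widetilde\Theta_a)\exp\Bigl(-q\int_a^s\frac{du}{\Theta_u\widetilde\Theta_u}\Bigr).
\end{equation}

\begin{lem}\label{clock}
From each $(x,\theta)\in\cS$, equation (\ref{sde}) has a non-explosive weak solution, which is unique in law and Markov. It is given by $Y_t=(Z_{\tau(t)},\Theta_{\tau(t)})$. Here $Z$ solves (\ref{langevin}) from $x$, $\Theta=\Theta^{0,\theta}$ is driven by $Z$, and $\tau(t)=\int_0^t\theta_u^2\,du$ is the inverse of
\[
T(s)=\int_0^s\Theta_u^{-2}\,du .
\]
\end{lem}

\begin{proof}
By (\ref{apriori}), $T(s)$ is finite for each $s$ and tends to infinity. So $Y$ is defined for all $t$, and the time-change rule for stochastic integrals shows that it solves (\ref{sde}). It is Markov, being the time change of $(Z,\Theta)$ by a continuous additive functional. Conversely, any solution of (\ref{sde}), read on the clock $\int_0^t\theta_u^2\,du$, solves (\ref{langevin}) and (\ref{ode}) up to its lifetime. Uniqueness for these two equations gives uniqueness in law.
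\end{proof}

\subsubsection{The stationary scale}

We now take $Z$ stationary and start (\ref{ode}) in the remote past, following the method of Loynes \cite{Loynes}.

\begin{lem}\label{stationary}
Almost surely, the limit $\Theta_s^*=\lim_{a\to-\infty}\Theta_s^{a,1}$ exists for all $s$ and is a positive solution of the differential equation in (\ref{ode}). The pair $(Z,\Theta^*)$ is stationary and ergodic, and $R=q/\Theta^*$ satisfies
\begin{equation}\label{key}
E\bigl(g(Z_0)\mid R_0\bigr)=R_0 .
\end{equation}
Almost surely, every positive solution $\Theta$ satisfies $\Theta_s-\Theta_s^*\to0$ and $\Theta_s/\Theta_s^*\to1$ as $s\to\infty$. No other positive solution is jointly stationary with $Z$.
\end{lem}

\begin{proof}
\underline{Step 1: existence.} Put $K=\max\{1,2q/m\}$ and
\[
N_s=\sup_{u\le s}\int_u^s\Bigl(\frac m2-g(Z_v)\Bigr)dv .
\]
By the ergodic theorem $N$ is finite, and it is stationary and ergodic. Whenever $\Theta\ge K$ we have $\Theta'\le m/2-g(Z)$. Considering the last time before $s$ at which $\Theta^{a,1}\le K$, we get $\Theta^{a,1}_s\le K+N_s$. Hence, by (\ref{contract}), for $a'\le a\le s$,
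\[
|\Theta_s^{a',1}-\Theta_s^{a,1}|\le(K+N_a)\exp\Bigl(-q\int_a^s(K+N_u)^{-2}du\Bigr).
\]
As $a\to-\infty$ the integral diverges and $\liminf N_a<\infty$, again by the ergodic theorem. So the limit $\Theta^*$ exists, locally uniformly in $s$. It is nonnegative and satisfies the integral form of
\begin{equation}\label{square}
(\Theta^2)'=2q-2g(Z)\Theta .
\end{equation}
If $\Theta_s^*=0$, the right side would be at least $q$ just before $s$, making $(\Theta^*)^2$ negative there. So $\Theta^*$ is positive and solves (\ref{ode}). The construction commutes with time shifts, which gives stationarity and ergodicity.

\underline{Step 2: the identity (\ref{key}).} For $k\in C_c(0,\infty)$ the function $F(r)=\int_0^rk(v)v^{-2}dv$ is bounded. By stationarity and (\ref{Rode}),
\[
0=E\bigl(F(R_1)-F(R_0)\bigr)=q^{-1}E\bigl[k(R_0)\bigl(g(Z_0)-R_0\bigr)\bigr].
\]
This proves (\ref{key}). In particular
\begin{equation}\label{moments}
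ER_0=m,\qquad ER_0^2=E\bigl(R_0\,g(Z_0)\bigr),\qquad m^2\le ER_0^2\le\psi(g^2).
\end{equation}

\underline{Step 3: attraction.} Let $\Theta$ be a solution on $[a,\infty)$, and take an integer $D\ge|\Theta_a-\Theta_a^*|$. By (\ref{contract}), $\Theta\le\Theta^*+D$, and therefore
\[
|\Theta_s-\Theta_s^*|\le D\exp\Bigl(-q\int_a^s(\Theta_u^*+D)^{-2}du\Bigr).
\]
By the ergodic theorem this decays exponentially. By (\ref{moments}), the stationary process $(\log R)'=q^{-1}R(g(Z)-R)$ is integrable with mean zero. Thus $s^{-1}\log R_s\to0$, and so $\Theta_s/\Theta_s^*\to1$. Finally, if $\Theta$ is jointly stationary with $Z$, then $\Theta-\Theta^*$ is stationary and tends to zero, so it vanishes.
\end{proof}

\subsubsection{Time averages}

Define a probability on $\cS$ by
\begin{equation}\label{mu}
\mu_q(f)=\frac{E\bigl[R_0^2\,f(Z_0,\Theta_0^*)\bigr]}{ER_0^2}.
\end{equation}
Its $X$-marginal is $\psi_q$. Since $R_0\Theta_0^*=q$, the $X$-marginal of $\theta^2\mu_q$ is $v_q\psi$. The next lemma therefore proves Theorem \ref{general}(a).

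\begin{lem}\label{averages}
Let $f\in C_c(\cS)$, or let $f(x,\theta)=\theta^pk(x)$ with $p\in\R$, $k$ Borel and locally bounded, and $\mu_q(|f|)<\infty$. From every starting point, $t^{-1}\int_0^tf(Y_u)\,du\to\mu_q(f)$ almost surely. Moreover $\mu_q$ is the unique invariant probability of (\ref{sde}).
\end{lem}

\begin{proof}
Put $\tilde f=\theta^{-2}f$. By Lemma \ref{clock},
\begin{equation}\label{ratio}
\frac1t\int_0^tf(Y_u)\,du=\frac{\int_0^{\tau(t)}\tilde f(Z_s,\Theta_s)\,ds}{\int_0^{\tau(t)}\Theta_s^{-2}\,ds},\qquad\tau(t)\to\infty .
\end{equation}
Let $A$ be the set of paths $(z_s)_{s\ge0}$ such that, for every $\theta>0$,
\[
\frac1s\int_0^s\tilde f(z_u,\Theta_u^{0,\theta})\,du\to E\tilde f(Z_0,\Theta_0^*).
\]
The stationary path lies in $A$ almost surely. To see this, apply the ergodic theorem to $(Z,\Theta^*)$, and then use $\Theta-\Theta^*\to0$ for the first kind of $f$ and $\Theta/\Theta^*\to1$ for the second. So $A$ has probability one from almost every $x$. A path lies in $A$ whenever its shift by one time unit does, and $Q_1(x,\cdot)$ is absolutely continuous. Hence $A$ has probability one from every $x$. Using this for $f$ and for the constant $1$ in (\ref{ratio}) proves the first claim.

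Now start $Y$ from the law $\nu$ of $(Z_0,\Theta_0^*)$. Since $\Theta_0^*$ depends only on the past of $Z$, this process is the time change of $(Z_s,\Theta_s^*)_{s\ge0}$. The ergodic theorem applies directly to (\ref{ratio}), for every bounded Borel $f$. Taking expectations gives $t^{-1}\int_0^t\nu(P_uf)\,du\to\mu_q(f)$. Replacing $f$ by $P_rf$ does not change the limit of the left side, so $\mu_q$ is invariant. By the first claim and bounded convergence, any invariant probability agrees with $\mu_q$ on $C_c(\cS)$.
\end{proof}

\subsection{Convergence to the invariant distribution}\label{convergence}

In this subsection $U$ is $C^2$.

\subsubsection{Minorisation}

The coefficients are not smooth, so we do not use H\"ormander's theorem. We apply the implicit function theorem to finitely many Gaussian coordinates of the noise. This is a known device; see Nystr\"om \cite{Nystrom} for its use in a related adaptive system.

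\begin{lem}\label{small}
For every compact $\mathcal C\subset\cS$ there are $t_{\mathcal C}>0$ and a nonzero measure $\rho$ such that $P_{t_{\mathcal C}}(y,\cdot)\ge\rho$ for all $y\in\mathcal C$.
\end{lem}

\begin{proof}
By Remark \ref{smooth}, the $C^1$ function $g^2$ is not constant. Choose $x_*$ where its gradient is nonzero. Then $g$ is positive and $C^1$ near $x_*$, and $\nabla g(x_*)\neq0$. Put $\theta_*=q/g(x_*)$, $y_*=(x_*,\theta_*)$ and $t_*=\theta_*^{-2}$.

\underline{Step 1: minorisation near $y_*$.} Take $y=(x,\theta)$, $s>0$ and a continuous path $w$ on $[0,1]$ with $w(0)=0$. Solve (\ref{ode}) from $\Theta_0=\theta$ along $z_u=x+\sqrt s\,w(u/s)$, $0\le u\le s$, and set
\[
\Phi(y,s,w)=\bigl(z_s,\Theta_s,T(s)\bigr)\in\R^{d+2}.
\]
After the substitution $u=sv$, this is a differential equation on $[0,1]$ which depends in a $C^1$ way on $(y,s,w)$ near $(y_*,1,0)$, with the supremum norm on $w$. So $\Phi$ is $C^1$ there.

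Let $e=\nabla g(x_*)/|\nabla g(x_*)|$. A Brownian motion on $[0,1]$ can be written as
\[
w(v)=v\,\xi+v(1-v)\,\zeta e+w^\perp(v),
\]
where $(\xi,\zeta)$ is a nondegenerate Gaussian vector in $\R^{d+1}$ and $w^\perp$ is an independent centred Gaussian process. Every neighbourhood of $0$ has positive probability for $w^\perp$.

For $y=y_*$ and $w=0$ we have $\Theta\equiv\theta_*$. Thus, at $(y_*,1,0)$, the derivative of $\Phi$ with respect to $(\xi,\zeta,s)$ is block triangular, with diagonal blocks
\[
I_d,\qquad-|\nabla g(x_*)|\int_0^1e^{-q(1-v)/\theta_*^2}\,v(1-v)\,dv,\qquad\theta_*^{-2}.
\]
It is invertible. Apply the implicit function theorem with parameters $(y,w^\perp)$. It gives a relatively compact neighbourhood $O$ of $y_*$ and an open interval $I\ni t_*$ with the following property. For all $y\in O$ and all small $w^\perp$, the map $(\xi,\zeta,s)\mapsto\Phi$ sends an open subset of a fixed small neighbourhood of $(0,0,1)$ diffeomorphically onto $O\times I$, with uniformly bounded Jacobian.

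The paths involved stay near $x_*$. On them the density of the law of $Z$ with respect to Wiener measure, namely
\[
\exp\Bigl\{\tfrac12U(x)-\tfrac12U(z_s)+\int_0^s\bigl(\tfrac14\Delta U-\tfrac18|\nabla U|^2\bigr)(z_u)\,du\Bigr\},
\]
is bounded below. Changing variables, we get $\varepsilon>0$ such that, for all $y\in O$ and Borel $F\ge0$,
\[
E_y\int_0^\infty\theta_t^2F(Y_t,t)\,dt=E_y\int_0^\infty F\bigl(Z_s,\Theta_s,T(s)\bigr)\,ds\ge\varepsilon\int_{O\times I}F .
\]
Hence, for $0\le f\in C_c(\cS)$, we have $P_tf(y)\ge\varepsilon\int_O\theta^{-2}f$ for almost every $t\in I$. By continuity in $t$ this holds at $t_*$. So $P_{t_*}(y,\cdot)$ dominates a fixed nonzero measure for all $y\in O$.

\underline{Step 2: reaching $O$.} It remains to find $t$ with $\inf_{y\in\mathcal C}P_t(y,O)>0$. Let $B$ be an open ball about $x_*$ containing the $x$-projection of $\mathcal C$, and let $B_r\subset B$ be the concentric ball of radius $r$. Fix $t$. Since $\theta_u\le\theta_0e^{qu}$, there is a deterministic $S>1$ with $\tau(t)\le S$ for all starting points in $\mathcal C$. Consider the event
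\[
Z_s\in B\ \text{ for }0\le s\le1,\qquad Z_s\in B_r\ \text{ for }1\le s\le S .
\]
The drift is bounded on $B$, so by Girsanov's theorem the probability of this event is bounded below on $\mathcal C$.

The process $\eta=1/\theta$ satisfies $\eta'=g(X)-q\eta$. On the event above, $\eta\le M$ on $[0,t]$, where $M=\max\{\sup_{\mathcal C}\theta^{-1},\,q^{-1}\sup_Bg\}$ does not depend on $t$ or $r$. Thus $\tau(u)\ge u/M^2$, and $X_u\in B_r$ for $M^2\le u\le t$. For $t\ge M^2$ it follows that
\[
|\eta_t-\theta_*^{-1}|\le Me^{-q(t-M^2)}+q^{-1}\sup_{B_r}|g-g(x_*)| .
\]
If $r$ is small and $t$ is large, this gives $Y_t\in O$.
\end{proof}

\begin{lem}\label{tv}
$\|P_t(y,\cdot)-\mu_q\|_{\TV}\to0$ for every $y\in\cS$.
\end{lem}

\begin{proof}
The distance decreases to a limit $\ell$. Suppose $\ell>0$. Choose $f\in C_c(\cS)$ with $0\le f\le1$ and $\mu_q(f)>1-\ell/2$, and let $\mathcal C$ be its support. By Lemma \ref{averages}, $P_t(y,\mathcal C)>1-\ell/2$ for arbitrarily large $t$. At such times the positive and negative parts of $P_t(y,\cdot)-\mu_q$ each give mass at least $\ell/2$ to $\mathcal C$. By Lemma \ref{small}, the distance then drops by at least $\ell\rho(\cS)/2$ between $t$ and $t+t_{\mathcal C}$. This cannot happen for arbitrarily large $t$.
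\end{proof}

\subsubsection{A Lyapunov function}

Let $\cA=\theta^2L+\theta(q-\theta g)\partial_\theta$ be the differential operator associated with (\ref{sde}).

\begin{lem}\label{lyapunov}
If $U\to\infty$ and (\ref{tail}) holds, there are $\beta,D>0$ and a $C^2$ function $V\ge1$ on $\cS$, with compact sublevel sets, such that $\cA V\le-\beta V+D$.
\end{lem}

\begin{proof}
Choose a closed ball $B$ and $\varepsilon>0$ such that, outside $B$,
\[
\tfrac a2\bigl(\Delta U-(1-a)|\nabla U|^2\bigr)\le-2\varepsilon g^2,\qquad g^2e^{aU}\ge\varepsilon .
\]
Put $b=\min\{1/2,\,2\varepsilon q\}$, $\beta=bq/2$ and $V_1=e^{aU}\theta^{-b}$. Then
\[
\cA V_1=\Bigl[\tfrac a2\theta^2\bigl(\Delta U-(1-a)|\nabla U|^2\bigr)+b\theta g-bq\Bigr]V_1 .
\]
Since $b\theta g-\varepsilon\theta^2g^2\le b^2/(4\varepsilon)\le\beta$, there is a constant $C$ with
\[
\cA V_1\le-\beta V_1-\varepsilon^2\theta^{2-b}1_{B^c}+C(\theta^{2-b}+\theta^{1-b})1_B .
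\]

Take $\chi\in C_c^\infty(\R^d)$ with $L\chi\le-1$ on $B$. For instance, let $\chi$ agree near $B$ with a large negative multiple of $e^{Mx_1}$, where $M>\sup_B|\nabla U|$. Since $g$ is bounded below on $\operatorname{supp}\chi\setminus B$, there is $\kappa>0$ with $\kappa L\chi\le g$ outside $B$. The function $V_2=1+\theta+\kappa(\chi+\sup|\chi|)$ satisfies
\[
\cA V_2=q\theta-\theta^2(g-\kappa L\chi)\le q\theta-\kappa\theta^21_B .
\]
Let $V=V_1+V_2$. Adding the two bounds shows that $\cA V+\beta V$ is bounded above: for large $\theta$ the dominant term is $-\kappa\theta^2$ on $B$ and $-\varepsilon^2\theta^{2-b}$ outside $B$. On a sublevel set of $V$, $\theta$ is bounded above. Hence so is $e^{aU}=V_1\theta^b$, and therefore so are $|x|$ and $\theta^{-b}$. Thus the sublevel sets are compact.
\end{proof}

We use Harris' theorem in the form given in \cite{HM}. Suppose a Markov kernel $P$ satisfies $PV\le\kappa_0V+K_0$ with $\kappa_0<1$, and dominates a fixed nonzero measure on $\{V\le r\}$ for some $r>2K_0/(1-\kappa_0)$. Then $P$ has a unique invariant probability, and $P^n(y,\cdot)$ is within $C(1+V(y))\varrho^n$ of it in total variation, for some $C<\infty$ and $\varrho<1$.

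Lemma \ref{lyapunov}, It\^o's formula and localisation give $P_tV\le e^{-\beta t}V+(D/\beta)(1-e^{-\beta t})$. By Lemma \ref{small}, Harris' theorem applies to $P_{t_{\mathcal C}}$ with $\mathcal C=\{V\le3D/\beta\}$. The distance to $\mu_q$ is monotone in $t$, so the bound extends to all times. Together with Lemma \ref{tv}, this proves Theorem \ref{general}(d).

\subsection{Identifying the limiting distribution}\label{identify}

We return to assumption (A). Inside expectations and norms we abbreviate $R_0$ to $R$ and $g(Z_0)$ to $g$. The solutions for different $q$ are all built from the same $Z$. By (\ref{key}) the variables $R_0$ are conditional expectations of the single variable $g(Z_0)$. Consequently, for $p\ge1$,
\begin{equation}\label{ui}
\psi(g^p)<\infty\quad\Longrightarrow\quad\{R_0^p:q>0\}\text{ is uniformly integrable.}
\end{equation}

\subsubsection{The targets which are preserved}

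\begin{lem}\label{rigid}
If $g$ is constant almost everywhere, then $\psi_q=\psi$. Otherwise $\Var R>0$ and
\[
\psi_q(g)\ge m+\frac{\Var R}{m}>\psi(g).
\]
\end{lem}

\begin{proof}
If $g=m$ almost everywhere, then $R=m$ by (\ref{key}), so $h_q=1$. Conversely, if $\Var R=0$ then the continuous process $R$ is identically $m$. Equation (\ref{Rode}) then gives $g(Z_s)=m$ for almost every $s$, so $g=m$ almost everywhere. Finally, by (\ref{key}) and the Cauchy--Schwarz inequality,
\[
\psi_q(g)=\frac{E(R^2g)}{ER^2}=\frac{ER^3}{ER^2}\ge\frac{ER^2}{ER}=m+\frac{\Var R}m ,
\]
where $ER^3$ is allowed to be infinite.
\end{proof}

\subsubsection{Dependence on $q$}

\begin{lem}\label{dependence}
The map $q\mapsto R_0$ is continuous from $(0,\infty)$ to $L^2$. It tends to $g(Z_0)$ as $q\to0$ and to $m$ as $q\to\infty$. Hence $q\mapsto\psi_q$ is continuous in total variation, with limits $g^2\psi/\psi(g^2)$ and $\psi$.
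\end{lem}

\begin{proof}
Recall that $\Theta^*$ is nondecreasing in $q$. Let $q_n\to q\in[0,\infty)$ monotonically. The corresponding processes $\Theta^*$ converge pointwise to a finite process $\widetilde\Theta\ge0$, jointly stationary with $Z$. By dominated convergence it satisfies (\ref{square}). If $q>0$, it is positive, as in Step 1 of Lemma \ref{stationary}, so it is the stationary solution for $q$. With (\ref{ui}), this proves continuity.

If $q=0$, then $\widetilde\Theta^2$ is nonincreasing and stationary, hence constant in time. So $g(Z_s)\widetilde\Theta_s=0$ for almost every $s$, and $\widetilde\Theta=0$ because $m>0$. Put $\bar g_s=s^{-1}\int_0^sg(Z_u)\,du$. Integrating (\ref{ode}) gives, along $q_n$,
\[
\frac1s\int_0^sR_u\,du=\bar g_s+\frac{\Theta_s^*-\Theta_0^*}s\longrightarrow\bar g_s .
\]
By Jensen's inequality and Fatou's lemma, $\liminf_{q\to0}ER^2\ge E\bar g_s^2$. As $s\to0$ the right side tends to $\psi(g^2)$, by strong continuity of $(Q_s)$. Thus $E(g-R)^2=\psi(g^2)-ER^2\to0$.

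Now let $q\to\infty$. For $u\ge0$,
\[
E|\log R_u-\log R_0|\le\frac uq\,E|R(g-R)|\le\frac uq\,\psi(g^2).
\]
So $R_u-R_0\to0$ in probability, and in $L^2$ by (\ref{ui}). Averaging the identity $ER^2=E(R_u\,g(Z_u))$ over $u\in[0,s]$ gives
\[
ER^2=E(R_0\,\bar g_s)+o(1)\le m^2+\|g\|_2\,\|\bar g_s-m\|_2+o(1).
\]
Let $q\to\infty$ and then $s\to\infty$. The mean ergodic theorem shows that $\Var R\to0$.

The statements about $\psi_q$ follow from (\ref{hq}), since conditional expectation is a contraction on $L^1$ and $ER^2\ge m^2$.
\end{proof}

\subsubsection{The size of the bias}

\begin{lem}\label{lower}
If $g$ is not constant almost everywhere, then $\inf_{q>0}(1+q)\|\psi_q-\psi\|_{\TV}>0$.
\end{lem}

\begin{proof}
By Lemmas \ref{rigid} and \ref{dependence}, the distance is positive and continuous in $q$, with a positive limit at $0$. So it suffices to consider $q\to\infty$.

Since $g<m$ on a set of positive measure, there is $0\le\varphi\in C_c^\infty(\R^d)$ with $\psi(\varphi(m-g))>0$. The function $L\varphi$ is bounded and $\psi(L\varphi)=0$. Take $k_n\in C_c[0,\infty)$ with $0\le k_n\uparrow1$, and put $F_n(r)=\int_0^r2vk_n(v)\,dv$. It\^o's formula for $\varphi(Z_s)F_n(R_s)$ and stationarity give
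\[
E\bigl[F_n(R)\,L\varphi(Z_0)\bigr]=\frac2q\,E\bigl[\varphi(Z_0)\,k_n(R)\,R^3(R-g)\bigr].
\]
The negative part of $\varphi(Z_0)R^3(R-g)$ is at most $\sup\varphi g^4<\infty$, for every $q$. Letting $n\to\infty$, by dominated and monotone convergence,
\[
q\,\psi_q(L\varphi)=\frac{2\,E\bigl[\varphi(Z_0)R^3(R-g)\bigr]}{ER^2}.
\]
By Lemma \ref{dependence} and Fatou's lemma, the lower limit of the right side as $q\to\infty$ is at least $2m\,\psi(\varphi(m-g))>0$. The left side is at most $2q\sup|L\varphi|\,\|\psi_q-\psi\|_{\TV}$.
\end{proof}

Lemmas \ref{rigid} and \ref{lower} prove Theorem \ref{general}(b). The next estimate is useful both for large $q$ and for large $d$. Put
\[
\lambda=\frac{m^2}q,\qquad G=\lambda(\lambda-L)^{-1}=\lambda\int_0^\infty e^{-\lambda u}Q_u\,du,\qquad f_0=\frac gm-1 .
\]

\begin{lem}\label{resolvent}
Suppose $\psi$ has spectral gap $\gamma$ and $\delta:=\|f_0\|_8<\infty$. Let $\delta_q=\|R/m-1\|_8$. Then $\delta_q\le\delta$, $\delta_q\to0$ as $q\to\infty$, and for every $q>0$,
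\begin{equation}\label{res}
\|h_q-1-2Gf_0\|_2\le14\,(1+\delta)^2\,\delta\,\delta_q\,\frac\lambda{\lambda+\gamma}.
\end{equation}
\end{lem}

\begin{proof}
The claims about $\delta_q$ follow from (\ref{key}), (\ref{ui}) and Lemma \ref{dependence}. Let $r_s=R_s/m$. By (\ref{Rode}),
\[
r^2+\lambda^{-1}(r^2)'=r^2+2r^3\bigl(g(Z)/m-r\bigr)=1+2f_0(Z)+J,
\]
where
\[
J=(r-1)^2+2(r^3-1)\bigl(g(Z)/m-r\bigr).
\]
By H\"older's inequality,
\[
\|J_0\|_2\le\delta_q^2+2\,\|r_0-1\|_8\,\|r_0^2+r_0+1\|_4\,\|g/m-r_0\|_8
\le\delta_q^2+12(1+\delta)^2\delta\,\delta_q\le13(1+\delta)^2\delta\,\delta_q .
\]
Integrate the derivative of $e^{\lambda s}r_s^2$ over $(-\infty,0]$. The boundary term at $-\infty$ vanishes in $L^2$ by stationarity, so
\[
r_0^2=\lambda\int_0^\infty e^{-\lambda u}\bigl(1+2f_0(Z_{-u})+J_{-u}\bigr)\,du .
\]

Let $j(x)=E(J_0\mid Z_0=x)$. The variable $J_{-u}$ depends only on the path of $Z$ up to time $-u$. The Markov property and reversibility therefore give, for bounded $f$,
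\[
E\bigl[J_{-u}f(Z_0)\bigr]=\psi(j\,Q_uf)=\psi(f\,Q_uj).
\]
The same holds with $f_0(Z_{-u})$ and $f_0$ in place of $J_{-u}$ and $j$. Writing $\sigma^2=\Var r_0$, we obtain
\[
(1+\sigma^2)\,h_q=1+2Gf_0+Gj .
\]
Integrating against $\psi$ shows that $\psi(j)=\sigma^2$. Hence
\[
h_q-1-2Gf_0=\frac{G\bigl(j-\psi(j)-2\sigma^2f_0\bigr)}{1+\sigma^2}.
\]
On functions of mean zero, $G$ has norm at most $\lambda/(\lambda+\gamma)$. Also $\|j-\psi(j)\|_2\le\|J_0\|_2$, $\|f_0\|_2\le\delta$ and $2\sigma^2/(1+\sigma^2)\le\sigma\le\delta_q$. This gives (\ref{res}).
\end{proof}

Multiply (\ref{res}) by $q$ and let $q\to\infty$. Since $q\lambda=m^2$, the right side tends to zero. By the spectral gap,
\[
2q\,Gf_0=2m(\lambda-L)^{-1}(g-m)\to2m(-L)^{-1}(g-m).
\]
Together with Lemma \ref{dependence}, this proves (c) and completes the proof of Theorem \ref{general}. \hfill$\blacksquare$

\subsubsection{The Normal target}

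Now $Z$ is an Ornstein--Uhlenbeck process and $g(x)=c_0|x|$, with $c_0=1/\sqrt{2\pi}$.

\begin{proof}[Proof of Theorem \ref{normal}]
(a) By reversibility, given $Z_0=x$ we may write $Z_{-u}=xe^{-u/2}+\xi_u$ for $u\ge0$, where $\xi$ is an Ornstein--Uhlenbeck process started at $0$. Under this law the limit defining $\Theta^*$ exists and is positive, for almost every $x$. Since $Z_{-1}$ has a density, the Markov property shows that this is true on $[-1,0]$ for every $x$. We use the resulting version of $h_q$.

For $s\in[-1,0]$, $\Theta^*_s$ is a nonincreasing functional of the path $(|Z_{-u}|)_{u\ge0}$. This path is a one-dimensional diffusion. Two copies with ordered starting points stay ordered if they are run independently until they meet and together afterwards. So the law of $\Theta_s^*$ depends only on $|x|$ and is stochastically nonincreasing in $|x|$. In particular $h_q$ is a nondecreasing function of $|x|$.

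Let $M=\sup_{u\le1}|\xi_u|$, which has all moments. On $[-1,0]$ we have $g(Z)\le g_+:=c_0(|x|+M)$. While $R>g_+$, equation (\ref{Rode}) gives $(R-g_+)'\le-(R-g_+)^3/q$. Whatever the value of $R_{-1}$, it follows that
\begin{equation}\label{Rupper}
R_0\le c_0(|x|+M)+\sqrt{q/2}.
\end{equation}

For a lower bound, fix $\varepsilon\in(0,1)$. On $[-\varepsilon,0]$ we have $g(Z)\ge g_-:=c_0(|x|e^{-\varepsilon/2}-M)$. By stochastic monotonicity, the event $\{\Theta^*_{-\varepsilon}<\varepsilon^2g_-/2\}$ has probability tending to one as $|x|\to\infty$. On this event $g_->0$, and $(\Theta^*)'\le-\varepsilon g_-/2$ whenever $\Theta^*\ge(1+\varepsilon)q/g_-$. So $\Theta^*$ is at or below this level by time $0$, which means $R_0\ge g_-/(1+\varepsilon)$.

Since $\varepsilon$ is arbitrary, $R_0/(c_0|x|)\to1$ in probability, and in $L^2$ by (\ref{Rupper}). Thus
\[
h_q(x)\sim\frac{c_0^2|x|^2}{ER^2}=\frac{v_q|x|^2}{2\pi q^2}.
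\]
No Normal density has the resulting tail. Finally, $\psi_q(|x|^p)-\psi(|x|^p)$ is the covariance under $\psi$ of $h_q$ and $|x|^p$. As functions of $|x|$, the first is nondecreasing and not constant, and the second is strictly increasing. So the covariance is positive.

(b) As $q\to0$, $R\to g$ in every $L^p$, $p<\infty$, by Lemma \ref{dependence} and (\ref{ui}). So $\psi_q(|x|^2)\to\psi(|x|^4)/\psi(|x|^2)=d+2$. Next, $L(|x|^2-d)=-(|x|^2-d)$ and $\psi(|x|^3)=(d+1)\psi(|x|)$. Theorem \ref{general}(c) then gives, as $q\to\infty$,
\[
q\bigl(\psi_q(|x|^2)-d\bigr)\to2m\,\psi\bigl((|x|^2-d)\,g\bigr)=2m^2 .
\]
For $d=1$, $m=c_0\sqrt{2/\pi}=1/\pi$.

(c) All implied constants in this part are absolute. Let $w=(|x|^2-d)/d$. This is an average of $d$ independent centred variables with all moments, so $\|w\|_8=O(d^{-1/2})$. We have $g=c_0\sqrt d\,\sqrt{1+w}$, and for $w\ge-1$,
\[
|\sqrt{1+w}-1|\le|w|,\qquad|\sqrt{1+w}-1-w/2|\le w^2/2 .
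\]
Also $\sqrt{2/\pi}\le m/(c_0\sqrt d)\le1$, where the lower bound comes from $\sqrt d\,|x|\ge\sum_i|x_i|$. It follows that
\[
m^2=\frac d{2\pi}\bigl(1+O(1/d)\bigr),\qquad\delta=O(d^{-1/2}),\qquad\|f_0-w/2\|_2=O(1/d).
\]
Since $\gamma=1/2$ and $Lw=-w$,
\[
\frac\lambda{\lambda+\gamma}\le\frac d{d+q},\qquad
Gw=\frac{m^2}{m^2+q}\,w=\bigl(1+O(1/d)\bigr)\frac{|x|^2-d}{d+2\pi q}.
\]
The function $2f_0-w$ has mean zero, so $\|2Gf_0-Gw\|_2=O(1/(d+q))$. By (\ref{res}) and $\delta_q\le\delta$, also $\|h_q-1-2Gf_0\|_2=O(1/(d+q))$. These estimates give the $L^2$ bound.

The mean absolute deviation of the $\chi_d^2$ distribution is
\[
\psi\bigl(\bigl||x|^2-d\bigr|\bigr)=\frac{4(d/2)^{d/2}e^{-d/2}}{\Gamma(d/2)}=2\sqrt{d/\pi}+O(1).
\]
Hence
\[
\|\psi_q-\psi\|_{\TV}=\tfrac12\|h_q-1\|_1=\frac{\sqrt{d/\pi}+O(1)}{d+2\pi q}.
\]
This gives the upper bound for all $d$, and the lower bound for all $d$ above some absolute constant. Lemma \ref{lower} gives the lower bound in the finitely many remaining dimensions.
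\end{proof}

\begin{rmk}\label{error}
\textbf{The moment computation in \cite{BB13}.} Let $d=1$ and let $\psi$ be standard Normal. The limiting moments in \cite{BB13} are obtained by assigning mean zero to
\[
M_t=e^{-\tau(t)}\int_0^te^{\tau(u)}X_u\theta_u\,dW_u
\]
and to similar terms. The argument (Lemma 2 there) is that $-M$ satisfies the same equation as $M$ with $-W$ in place of $W$, and so has the same law. However, the coefficients $X$ and $\theta$ depend on $W$, and $(X,\theta,-W)$ does not have the law of $(X,\theta,W)$. In fact It\^o's formula gives $2M_t=X_t^2-1-(X_0^2-1)e^{-\tau(t)}$. From any fixed starting point, Theorems \ref{general}(d) and \ref{normal}(a) yield
\[
\liminf_{t\to\infty}EM_t\ge\tfrac12\bigl(\psi_q(x^2)-1\bigr)>0 .
\]
\end{rmk}

\begin{rmk}
\textbf{Comparison with a fixed scale.} Basak and Biswas \cite{BB13} point out that almost sure bounds on $\tau(t)=\int_0^t\theta_u^2\,du$ might allow a direct comparison with standard MCMC. Theorem \ref{general}(a) and (\ref{moments}) give, almost surely,
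\[
\frac{\tau(t)}t\to v_q,\qquad\frac{q^2}{\psi(g^2)}\le v_q\le\frac{q^2}{m^2}.
\]
By Lemma \ref{rigid}, the upper bound is strict unless $g$ is constant almost everywhere. For the $N(0,1)$ target, $2\pi q^2\le v_q<\pi^2q^2$.

To first order, the rejection probability of the chain is $n^{-1/2}\theta g(x)$, and $\mu_q(\theta g)=q$ by (\ref{moments}). The fixed scale with the same rejection rate is $q/m$, and its Langevin clock runs at speed $q^2/m^2$. So for every $C^1$ target the adaptive clock is strictly slower on average. Adaptation can nevertheless help in the tails. For Student targets the fixed-scale diffusion is not exponentially ergodic \cite{RT}, whereas (\ref{sde}) is, by Remark \ref{examples}. The same effect is known for speeds which depend only on the position \cite{RS,BV}.
\end{rmk}

\section{Conclusion}\label{conclusion}

For every positive, locally Lipschitz target with finite Fisher information, the AMCMC diffusion has a unique invariant distribution. Its $X$-marginal equals the target only when $|\nabla\log\psi|$ is constant almost everywhere, which excludes the Normal density and every other $C^1$ target. The bias can be removed without changing the dynamics, since $\int_0^t\theta_u^2f(X_u)\,du\big/\int_0^t\theta_u^2\,du$ converges to $\psi(f)$ almost surely.

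Our results concern the diffusion. We have not proved that invariant distributions of the chains of Section \ref{definitions} converge to $\mu_q$ as $n\to\infty$; this would need stability estimates uniform in $n$. We also do not know whether $\|\psi_q-\psi\|_{\TV}$ is monotone in $q$.

\end{document}
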